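# Curved Interpolants in the Adaptive Regime of Shallow Univariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adaptive training of a shallow univariate ReLU network need not produce a linear spline, even as the scale of the first layer goes to zero. Our example has three samples, labeled by a single ReLU, and a Gaussian or uniform initialization. For every positive imbalance $\delta$ between the layers, including $\delta=\infty$, gradient flow reaches zero loss. In the limit of a vanishing first layer, a network of width $m$ keeps $\Theta(m)$ distinct knots between two consecutive samples. As $m\to\infty$, it converges to a function that is strongly convex on an interval. For $\delta=\infty$ we also prove that the shape of the initial distribution can steer training arbitrarily close to any member of an infinite-dimensional class of convex interpolants, which includes cubic splines.

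## 1 Introduction

A wide network can interpolate a dataset in many ways, and a basic question is which interpolant gradient descent finds. For shallow ReLU networks with one input, Williams et al. [1] organized the answer around the conserved quantity $\delta=c^2-a^2-b^2$ of a neuron $c[ax-b]_+$. In the *kernel* regime $\delta\ll0$, they showed that training minimizes a weighted curvature and can yield cubic splines. In the *adaptive* regime $\delta\gg0$, they identified samples that attract knots, and concluded that training favors linear splines with knots clustered at the samples.

The kernel half of this picture has since been extended [2]. For the adaptive half, the natural strengthening would say that the number of knots is bounded in terms of the data, whatever the width. A first layer of fixed scale can leave curvature behind simply because some neurons hardly move. The statement therefore has its best chance when the first layer is initialized at vanishing scale, so that every visible feature has been learned.

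We prove that it fails even then, and by the largest possible order. The reason is that a sample with label zero produces a residual as small as the initialization. Neurons that see only this sample have a small distance to travel and an equally small speed. They reach the next sample after times of order one, and start to grow only then. Different starting times lead to different knots.

### 1.1 Further related work

Upper bounds independent of the width are known in several neighboring settings. Maennel et al. [3] argue that $s$ samples give at most $2s+1$ knots when *all* weights are scaled to zero together. Boursier and Flammarion [7] made the initial alignment phase of that argument rigorous, and showed on three samples that it can prevent interpolation. From small balanced weights, collapse to one or two directions is proved for orthogonal inputs [8] and for inputs correlated with a one-neuron teacher [9]. With noise and weight decay, Shevchenko et al. [4] obtain at most three knots between consecutive samples, and Liang et al. [5] prove a multivariate bound. For classification, Safran et al. [6] obtain $O(r)$ linear regions for a teacher of width $r$.

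The closest earlier example is also in [4]. It has a knot away from the samples, and their simulations show up to two knots per gap. We know of no earlier example in which the number of knots at vanishing initial scale grows with the width. Large output weights with small input weights are covered by the studies of Luo et al. [10] and Kunin et al. [11], whose experiments show neurons aligning along a few directions. Finally, minimizers of $\int|f''|$ can be curved [12, 13], but those results do not say which minimizer training selects.

### 1.2 Main contributions

- We determine the vanishing-initialization limit of the whole training trajectory, for every $\delta\in(0,\infty]$, on an open set of three-sample problems with a one-neuron teacher (Proposition 3).
- We prove that the learned function has $\Theta(m)$ knots in one gap and has a curved infinite-width limit (Theorem 4). The distance from this limit to linear splines with $k$ free knots is of order exactly $k^{-2}$ (Corollary 5).
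- For $\delta=\infty$, we show that every convex function that agrees with the teacher outside an explicit interval is learned, to any accuracy, from some vanishing initialization (Theorem 6).

## 2 Preliminaries

### 2.1 Problem Setup

As in [1], we run gradient flow on

$$L=\frac12\sum_j e_j^2,\qquad e_j=y_j-f(x_j),\qquad f(x)=\frac1m\sum_{i=1}^m\hat c_i[\hat a_ix-\hat b_i]_+ .$$

Write $\tilde x=(x,1)$, $G_{jk}=\langle\tilde x_j,\tilde x_k\rangle$ and $p_j(w)=\langle w,\tilde x_j\rangle$. We identify $w\in\mathbb R^2$ with the affine function $x\mapsto\langle w,\tilde x\rangle$ and call its zero the *knot* of $w$. The letters $\gamma$ and $C$ denote small and large positive constants, which may change from line to line.

### 2.2 Reparametrisation and Initialization

The output weights start at $\pm\sqrt\delta$. Put $c_i=\hat c_i/\sqrt\delta$ and $w_i=\sqrt\delta\,(\hat a_i,-\hat b_i)$, and multiply time by $\delta/m$. Then $f(x)=\frac1m\sum_ic_i[\langle w_i,\tilde x\rangle]_+$ and

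$$\dot w_i=c_i\sum_j\chi_{ij}e_j\tilde x_j,\qquad \dot c_i=\lambda\sum_je_j[p_j(w_i)]_+,\qquad\lambda=\delta^{-2}.\tag{1}$$

Here $\chi_{ij}$ is $1$ if $p_j(w_i)>0$, is $0$ if $p_j(w_i)<0$, and lies in $[0,1]$ otherwise. The case $\lambda=0$ trains only the first layer, and is the case $\delta=\infty$ of [1].

A *trajectory* is a locally absolutely continuous solution of (1) with measurable $\chi_{ij}$. This includes every Clarke subgradient flow. Our results hold for all trajectories.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore applies, and for almost every $t$,

$$\dot e=-Ke,\qquad K_{jk}=\frac1m\sum_i\Big(c_i^2\chi_{ij}\chi_{ik}G_{jk}+\lambda[p_j(w_i)]_+[p_k(w_i)]_+\Big).\tag{2}$$

In particular $\dot L\le-\frac1m\sum_i|\dot w_i|^2$. Also $c_i^2-\lambda|w_i|^2$ is constant, which is Lemma 3 of [1].

We initialize with

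$$c_i(0)=\sigma_i,\qquad w_i(0)=\varepsilon\xi_i,$$

where the $\sigma_i$ are fair signs, the $\xi_i$ have law $\mu$, and all are independent. For finite $\delta$, the invariants of [1] tend to $\delta$ as $\varepsilon\to0$. A neuron is *positive* or *negative* according to $\sigma_i$.

### 2.3 The Samples and Their Activation Regions

Throughout, there are three samples $x_1<x_2<x_3$, with

$$y_1=0<y_2,\qquad G_{12},G_{23}>0,\qquad y_2G_{33}<y_3G_{23},\qquad y_2G_{12}+y_3G_{13}<0.\tag{3}$$

An example is $(-2,0),(0,1),(2,9)$, labeled by $[4x+1]_+$.

Conditions (3) imply $y_3>0$, $G_{13}<0$, $x_3>0$ and $x_1<-1/x_3<x_2$. The line $\ell$ through the last two samples is increasing and has its zero in $(-1/x_3,x_2)$. Thus the labels come from the *teacher* $[\ell]_+$, and (3) is an open condition on the inputs and the teacher.

We will often use that $p_2$ is a strict convex combination of $p_1$ and $p_3$. Three cones matter:

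$$Z=\{p_2\le0,\ p_3\le0\},\qquad W=\{p_1>0>p_2\}\subset Z,\qquad Q=\{p_1<0<p_2\}.$$

Neurons in $Z$ are inactive on both nonzero labels. Those in $W$ are active on $x_1$ only. Those in $Q$ are active on $x_2$ and $x_3$, and have their knot in $(x_1,x_2)$.

We call $\mu$ *admissible* if it has a density bounded by $C(1+|\xi|)^{-4}$ and gives positive mass to $\{p_2>0>p_3\}$.

## 3 Training Dynamics

As $\varepsilon\to0$, the dynamics split into two scales. Section 3.1 describes the neurons of size $\varepsilon$, and Section 3.2 those of size one. Proposition 3 then justifies both descriptions.

### 3.1 Dynamics of the Small Neurons

Within time $O(\varepsilon)$, the positive neurons outside $Z$ move into $Q$, and the negative ones move into $Z$. A negative neuron arrives near $\varepsilon\Pi\xi$, where $\Pi$ is defined as follows. Move $\xi$ in the direction $-(y_2\tilde x_2+y_3\tilde x_3)$ while $p_2$ and $p_3$ are both positive. Then move it in the direction $-\tilde x_j$ while only $p_j$, $j\in\{2,3\}$, is positive. The endpoint is $\Pi\xi\in Z$, and $|\Pi\xi|\le|\xi|$.

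This phase breaks the symmetry between the signs and leaves $e_1>0$ of order $\varepsilon$. The positive neurons in $W$, which we call *waiting*, then drift by a common vector $\varepsilon u(t)\tilde x_1$. Each is *released* when it reaches $p_2=0$, after which it passes quickly into $Q$. The negative neurons drift the opposite way until they become inactive.

Put $h(\xi)=[p_1(\Pi\xi)]_+$ and $d(\xi)=-p_2(\xi)/G_{12}$. The drift solves $\dot u=D(u)$, $u(0)=0$, where

$$D(u)=\mathbb E\Big[\mathbf 1_{\{\sigma=-1\}}\,[h-G_{11}u]_+-\mathbf 1_{\{\sigma=1,\ \xi\in W,\ d>u\}}\,\big(p_1(\xi)+G_{11}u\big)\Big].\tag{4}$$

The *release time* $\tau$ is $0$ for a positive neuron outside $Z$. For a waiting neuron, it is the time at which $u$ reaches $d$. In all other cases it is infinite. Set $M(t)=\mathbb P(\tau\le t)$. We write $D_m,u_m,\tau_i,M_m$ for the same objects under the empirical law of $(\sigma_i,\xi_i)_{i\le m}$. None of them depends on $\delta$.

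**Lemma 1.** *Let $\mu$ be admissible.*

*(a) If $D_m(0)>0$, then $\dot u_m\ge D_m(0)e^{-G_{11}t}$.*

*(b) We have $D(0)>0$ and $M(0)>0$, and $M$ is locally Lipschitz. Almost surely, $D_m(0)\to D(0)$ and $M_m(t)\to M(t)$ for all $t\ge0$.*

*(c) If the density of $\mu$ is bounded below by a positive constant near the origin, then $M'\ge\gamma$ almost everywhere on some interval $[0,\theta_1]$.*

The proof is in Appendix C.

### 3.2 Dynamics of the Released Neurons

A *profile* is a nondecreasing right-continuous function $M:[0,\infty)\to(0,1]$. The measure $dM$ includes an atom $M(0)$ at zero. Let

$$n=\tilde x_2/|\tilde x_2|,\qquad n^\perp=(1,-x_2)/|\tilde x_2|,\qquad w=a\,n^\perp+b\,n,\qquad c(w)=\sqrt{1+\lambda|w|^2}.$$

The *release system* of $M$ consists of paths $w_\tau$ that vanish up to time $\tau$ and afterwards satisfy

$$\begin{gathered}\dot w_\tau=c(w_\tau)\,v+\dot k_\tau\,n,\qquad v=e_2\tilde x_2+e_3\tilde x_3,\\ e_j=y_j-p_j(F),\qquad F=\int_{[0,t_*)}c(w_\tau)\,w_\tau\,dM(\tau).\end{gathered}\tag{5}$$

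Here $t_*$ is the first zero of $e_2$, after which nothing more is released. The term $k_\tau$ is a reflection: it is nondecreasing, keeps $b_\tau\ge0$, and grows only when $b_\tau=0$. It accounts for knots held at $x_2$ when that sample is an attractor in the sense of [1].

**Proposition 2.** *Let $M$ be a profile. The following hold, with constants depending only on the samples, $\lambda$, and a positive lower bound for $M(0)$.*

*(a) System (5) has a unique global solution, with $\gamma\le t_*\le C$ and $|v(t)|\le Ce^{-\gamma t}$. Each $w_\tau$ has a limit $w_\tau^\infty$. The function*

$$f_M(x)=\int_{[0,t_*)}c(w_\tau^\infty)\,[\langle w_\tau^\infty,\tilde x\rangle]_+\,dM(\tau)$$

*is convex, equals $\ell$ on $[x_2,\infty)$, and vanishes to the left of the knot of $v(0)$, which lies in $(x_1,x_2)$.*

*(b) There is a constant $\theta_0\in(0,t_*)$ such that, for $\tau\le\theta_0$, the affine function $w_\tau^\infty$ has slope at least $\gamma$ and a knot $\kappa(\tau)\in(x_1,x_2)$. The map $\kappa$ is injective and $C$-Lipschitz on $[0,\theta_0]$.*

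*(c) Suppose that profiles $M_k$ converge to $M$ at its continuity points, that $\inf_kM_k(0)>0$, and that $M$ is continuous at $t_*$. Then $f_{M_k}\to f_M$ uniformly.*

**Proposition 3.** *Fix $m$, $\lambda\ge0$ and an admissible $\mu$. Almost surely on the event $\{D_m(0)>0,\ M_m(0)>0\}$, every trajectory with $\varepsilon$ small enough converges to a zero of $L$. As $\varepsilon\to0$, the learned function converges to $f_{M_m}$, locally uniformly in $x$ and uniformly over trajectories.*

These are proved in Appendices A and B.

### 3.3 The Learned Function

Write $f_m=f_{M_m}$ and $f_*=f_M$ for the profiles of Section 3.1.

**Theorem 4.** *Assume (3), let $\delta\in(0,\infty]$, and let $\mu$ be admissible. The following hold almost surely.*

*(a) For all large $m$, training reaches zero loss once $\varepsilon$ is small enough, and the learned function tends to $f_m$ as $\varepsilon\to0$. As $m\to\infty$, $f_m$ tends uniformly to the deterministic function $f_*$.*

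*Suppose also that the density of $\mu$ is bounded below by a positive constant near the origin, as for the standard Gaussian or the uniform law on $[-1,1]^2$. Then:*

*(b) For all large $m$, the function $f_m$ has at least $\gamma m$ distinct knots in the open interval $(x_1,x_2)$.*

*(c) There is a nondegenerate interval $J\subset(x_1,x_2)$ on which $f_*''\ge\gamma$, in the sense of measures.*

*Proof.* Part (a) combines Lemma 1(b), Proposition 3 and Proposition 2(c).

Since $M_m(0)\to M(0)>0$, one value of $\theta_0$ works for $M$ and for all large $m$. Let $\theta=\min(\theta_0,\theta_1)$. By Lemma 1, the fraction of neurons with $\tau_i\in(0,\theta]$ tends to $M(\theta)-M(0)>0$. Their release times are distinct, because the $d(\xi_i)$ are. By Proposition 2(b), so are their knots. All jumps in slope are positive, so none cancels. This proves (b).

Let $J=\kappa([0,\theta])$. The measure $f_*''$ dominates $\gamma$ times the image under $\kappa$ of Lebesgue measure on $[0,\theta]$. Since $\kappa$ is Lipschitz, an interval $I\subset J$ has a preimage of measure at least $|I|/C$. This proves (c). ∎

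The count in (b) is taken after $\varepsilon\to0$, when each cluster of neurons has merged into one knot. Its order is optimal, since there are only $m$ neurons.

**Corollary 5.** *Under the assumptions of Theorem 4(c), the uniform distance on $[x_1,x_2]$ from $f_*$ to the linear splines with at most $k\ge1$ free knots lies between $\gamma k^{-2}$ and $Ck^{-2}$.*

*Proof.* Such a spline is affine on a subinterval of $J$ of length $l\ge|J|/(k+1)$. The second difference of $f_*$ at the ends and midpoint of that subinterval is at least $\gamma l^2/4$. So the error is at least $\gamma l^2/16$.

Conversely, split $[x_1,x_2]$ into at most $k+1$ intervals, inside each of which the increasing function $x+f_*'(x)$ varies by at most $C/k$. The chords of $f_*$ then have error at most $C/k^2$. ∎

One might hope that some other rule, independent of $\mu$, replaces the linear spline. The next theorem, proved in Appendix C, excludes this when $\delta=\infty$. Let $\mathcal C$ be the set of all convex functions that vanish on $(-\infty,-1/x_3]$ and equal $\ell$ on $[x_2,\infty)$.

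**Theorem 6.** *Assume (3) and let $\delta=\infty$. For every $g\in\mathcal C$ and $\eta>0$, there is an admissible $\mu$, with a bounded and compactly supported density, such that $\sup_{\mathbb R}|f_*-g|\le\eta$.*

The signs remain fair and independent of the first layer. Only the shape of a distribution whose scale tends to zero is being chosen.

Every $g\in\mathcal C$ minimizes the cost $\max\{\int|f''|,\ |f'(-\infty)+f'(+\infty)|\}$ of Savarese et al. [12] among interpolants. Indeed, its cost is the slope $\ell'$. Any interpolant has $\sup f'\ge\ell'$, hence $\int|f''|\ge2\ell'-f'(-\infty)-f'(+\infty)$, and so has cost at least $\ell'$. The $L^1$ curvature prior discussed in [1] thus survives on these data, but it brings no sparsity with it.

## 4 Examples

**Cubic splines.** For the samples $(-2,0),(0,1),(2,9)$, the class $\mathcal C$ contains the $C^2$ cubic spline

$$g(x)=\tfrac{32}{3}\Big([x+\tfrac12]_+^3-2[x+\tfrac14]_+^3+[x]_+^3\Big).$$

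By Theorem 6, the most adaptive regime can learn it to any accuracy. The theorem is close to a full description here. It allows any convex shape on $[-1/2,0]$, while Proposition 2(a) confines all knots to $[-5/9,0]$.

**Dependence on $\delta$.** With a vanishing first layer, the linear spline is recovered as the layers become balanced.

**Proposition 7.** *Assume (3) and let $\mu$ be admissible. For $0<\delta\le1$, we have $\sup_{\mathbb R}|f_*-[\ell]_+|\le C\delta^{2/3}$, with $C$ independent of $\delta$.*

The proof is in Appendix A. So $\delta\downarrow0$ gives a single knot, whereas $\delta=\infty$ gives a curved function under the assumptions of Theorem 4(c). Increasing $\delta$ can move the solution away from linear splines.

## 5 Concluding Remarks

The linear-spline description of the adaptive regime cannot be strengthened to a theorem for all datasets. Three noiseless samples from one ReLU already defeat every bound $o(m)$ on the number of knots. Training records the times at which small neurons cross a sample, and these times depend on the shape of the initialization however small its scale is.

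Our result has three limits. First, it uses a label that is exactly zero. This is stable under perturbing the inputs and the teacher, but not under label noise, and we do not know whether generic labels give boundedly many knots. Second, we send $\varepsilon\to0$ before $m\to\infty$, without a joint rate or explicit constants. Third, the output weights stay fixed as $\varepsilon\to0$, so we do not contradict the bound proposed in [3], where both layers vanish together.

## References

[1] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. arXiv:1906.07842, 2019.

[2] H. Jin, G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR*, 2023.

[3] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[4] A. Shevchenko, V. Kungurtsev, M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. *JMLR*, 2022.

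[5] S. Liang, T. Jacobs, G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.

[6] I. Safran, G. Vardi, J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. *NeurIPS*, 2022.

[7] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

[8] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

[9] D. Chistikov, M. Englert, R. Lazić. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. *NeurIPS*, 2023.

[10] T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.

[11] D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe, S. Ganguli. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.

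[12] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

[13] T. Debarre, Q. Denoyelle, M. Unser, J. Fageot. Sparsest piecewise-linear regression of one-dimensional data. *J. Comput. Appl. Math.*, 2022.

[14] A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. *Theory Probab. Appl.*, 1961.

# Appendix

Statements about derivatives hold almost everywhere. We use two standard facts.

- The reflection at zero of a continuous path $z$ with $z(0)\ge0$ is uniquely given by $z(t)+\max_{s\le t}[-z(s)]_+$ [14]. This map is Lipschitz in the uniform norm.
- A linear system with locally bounded coefficients and nonnegative off-diagonal entries (a *cooperative* system) preserves the nonnegative orthant. Within that orthant, a positive coordinate stays positive.

## A The Release System

### A.1 Proof of Proposition 2

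**Existence.** Since reflection is Lipschitz, Picard iteration on bounded families $(w_\tau)$ gives a unique local solution. We use all $\tau$ until $e_2$ vanishes, and $\tau<t_*$ afterwards.

Write $v=v_an^\perp+v_bn$, so that $v_a=e_3(x_3-x_2)/|\tilde x_2|$, and put $c_\tau=c(w_\tau)$. After time $\tau$, we have $\dot w_\tau=c_\tau v$ where $b_\tau>0$, and $\dot w_\tau=c_\tau v_an^\perp$ where $b_\tau=0$. Hence, with $E=(e_2^2+e_3^2)/2$,

$$\dot F=\int\big(c_\tau\dot w_\tau+\lambda\langle w_\tau,v\rangle w_\tau\big)\,dM,\qquad\dot E=-\langle v,\dot F\rangle\le-\int|\dot w_\tau|^2\,dM.\tag{6}$$

So $v$ is bounded. As $|\dot w_\tau|\le(1+\sqrt\lambda|w_\tau|)|v|$, the solution is global.

**Before $t_*$.** Let $\Gamma$ be the cone spanned by $\tilde x_2$ and $\tilde x_3$. Any two of its vectors have nonnegative inner product. While $e_2,e_3>0$, there is no reflection, and $v$, $w_\tau$ and $\dot F-M(0)c_0^2v$ all lie in $\Gamma$.

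The functional $G_{33}p_2-G_{23}p_3$ is nonnegative on $\Gamma$. Therefore $\Delta=G_{23}e_3-G_{33}e_2$ is nondecreasing, and $\Delta(0)>0$ by (3). It follows that

$$e_3\ge\Delta(0)/G_{23},\qquad\dot e_3<0,\qquad\dot e_2\le-M(0)\,c_0^2\,\Delta(0).\tag{7}$$

Thus $t_*\le C$, and $t_*\ge\gamma$ because $\dot e_2$ is bounded.

The ratio $r=e_2/e_3=(G_{23}-\Delta/e_3)/G_{33}$ is strictly decreasing on $[0,t_*]$. So is $\nu=v_b/v_a=(rG_{22}+G_{23})/(x_3-x_2)$. By (3),

$$p_1(v)=e_3(rG_{12}+G_{13})\le-\gamma\quad\text{on }[0,t_*].\tag{8}$$

**After $t_*$.** While $e_3>0$, each $w_\tau$ lies in the quadrant $\{a,b\ge0\}$, as do $\tilde x_2$ and $\tilde x_3$. By (6), $(-e_2,e_3)$ solves a linear system whose two off-diagonal entries equal

$$\int\big(c_\tau^2G_{23}\mathbf 1_{\{b_\tau>0\}}+\lambda p_2(w_\tau)p_3(w_\tau)\big)\,dM.$$

This is nonnegative, and positive just after $t_*$. Hence $e_2<0<e_3$ for all $t>t_*$. Each $a_\tau$ increases. Each $p_1(w_\tau)$ decreases, since $p_1(v)<0$ and $p_1(n^\perp)<0$.

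Where $\nu\ge0$, the vector $\dot F$ also lies in the quadrant. There $\dot e_2,\dot e_3\le0$, so $\dot r=(\dot e_2e_3-e_2\dot e_3)/e_3^2\le0$. Consequently $[\nu]_+$ is nonincreasing on $[0,\infty)$.

Call $w_\tau$ *captured* once $b_\tau$ returns to zero. From then on $v_b\le0$, so it stays captured.

**Ordering.** For $t>\tau$ put $\beta_\tau=b_\tau/a_\tau$. Before capture, $\beta_\tau(t)$ is positive and is a weighted average of $\nu$ over $[\tau,t]$. Thus $\nu(t)\le\beta_\tau(t)\le\nu(0)$, and

$$\dot\beta_\tau=-v_a\Psi(a_\tau,\beta_\tau),\qquad\Psi(a,\beta)=(\beta-\nu)\sqrt{a^{-2}+\lambda(1+\beta^2)}.$$

Let $\rho<\tau<t_*$ and $z=\beta_\rho-\beta_\tau$. Just after time $\tau$ we have $a_\rho>a_\tau$. We also have $z>0$, because $\beta_\rho(\tau)>\nu(\tau)=\beta_\tau(\tau+)$.

Suppose these two inequalities hold and $w_\tau$ is not yet captured. Then $c_\rho\ge c_\tau$, so $a_\rho-a_\tau$ is nondecreasing. Since $\beta_\tau\ge\nu$, we have $\Psi(a_\tau,\beta_\tau)\ge\Psi(a_\rho,\beta_\tau)$, and therefore

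$$\dot z\ge-v_a\big(\Psi(a_\rho,\beta_\rho)-\Psi(a_\rho,\beta_\tau)\big)\ge-C_{\rho,\tau}\,|v|\,z.\tag{9}$$

The last step uses $a_\rho\ge a_\rho(\tau)>0$, $0\le\beta\le\nu(0)$ and $v_a(1+|\nu|)\le2|v|$. So both inequalities persist until $w_\tau$ is captured. After that $b_\rho\ge0=b_\tau$, and $a_\rho-a_\tau$ is still nondecreasing. We conclude that

$$a_\rho\ge a_\tau\quad\text{and}\quad b_\rho\ge b_\tau\quad\text{at all times.}\tag{10}$$

**Part (a).** For $t\ge t_*$, (10) gives $y_2\le p_2(F)\le|\tilde x_2|c_0b_0$. So $w_0$ is never captured, and (6) yields $\dot E\le-M(0)|v|^2\le-\gamma E$ at all times.

Thus $v$ decays exponentially, and the $w_\tau$ are uniformly bounded and converge. Moreover $F\to\ell$, and $b_0\ge\gamma$ on $[t_*,\infty)$. Every $w_\tau^\infty$ lies in the cone spanned by $n^\perp$ and $v(0)$. Both are increasing affine functions. The first has knot $x_2$, and the second has its knot in $(x_1,x_2)$ by (8). This proves (a).

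**Part (b).** For $\rho<\tau$ we have $|w_\rho(\tau)|\le C(\tau-\rho)$. Reflection does not increase distances, since $(\dot k_\rho-\dot k_\tau)(b_\rho-b_\tau)\le0$. Hence $\frac{d}{dt}|w_\rho-w_\tau|\le\sqrt\lambda\,|v|\,|w_\rho-w_\tau|$ after time $\tau$, and

$$\sup_t|w_\rho(t)-w_\tau(t)|\le C|\rho-\tau|.\tag{11}$$

So for a small constant $\theta_0$ and all $\tau\le\theta_0$, we have $b_\tau\ge\gamma$ on $[t_*,\infty)$. These paths are never captured, and $p_1(w_\tau^\infty)<0<\gamma\le p_2(w_\tau^\infty)$. This gives the slope bound and the location of the knot. With (11), it gives the Lipschitz bound.

Since $\int_0^\infty|v|<\infty$, (9) shows that $\beta_\rho(\infty)>\beta_\tau(\infty)$ for $\rho<\tau\le\theta_0$. The two limits are not proportional, so their knots differ.

**Part (c).** The functions $v_k$ are uniformly bounded and uniformly Lipschitz, and the times $t_*^k$ are bounded. Along a subsequence, $v_k$ converges locally uniformly and $t_*^k\to\bar t$. By Grönwall's inequality, the reflected paths driven by $v_k$ converge locally uniformly in $(\tau,t)$. Their limit is continuous in $\tau$, as in (11).

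For $t<\bar t$ we can pass to the limit in $F$, because the integrand vanishes for $\tau\ge t$. By (7), the limiting $e_2$ is positive before $\bar t$ and zero at $\bar t$. Uniqueness gives $\bar t=t_*$. As $dM$ has no atom there, we can also pass to the limit for $t\ge t_*$, and the limit is the solution for $M$.

Uniform exponential decay extends the convergence to $t=\infty$. All the functions agree outside $[x_1,x_2]$, so $f_{M_k}\to f_M$ uniformly. ∎

### A.2 Proof of Proposition 7

Constants here are independent of $\lambda\ge1$. On $[0,t_*]$, (7) gives $a_0\ge\gamma t$, and hence $\dot e_2\le-\gamma\lambda t^2$. So $t_*\le C\lambda^{-1/3}$.

At $t=\infty$, the vectors $c_\tau w_\tau$ lie in one quadrant and integrate to $\ell$. With (10), this gives $c_\tau|w_\tau|\le c_0|w_0|\le|\ell|/M(0)$. The paths with $\tau>0$ therefore contribute at most $C(M(t_*)-M(0))\le C\lambda^{-1/3}$, both to $F=\ell$ and to $f_*$ on $[x_1,x_2]$. Hence $f_*$ and $[\ell]_+$ are both within $C\lambda^{-1/3}=C\delta^{2/3}$ of $[M(0)c_0w_0]_+$ on that interval. Elsewhere they coincide. ∎

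## B Vanishing Initialization: Proof of Proposition 3

Constants here may depend on $m$ and the $(\sigma_i,\xi_i)$, but not on $\varepsilon$ or the trajectory. By the conservation law, $c_i=\sigma_ic(w_i)+O(\varepsilon^2)$. Since $L$ is nonincreasing, the weights are bounded on bounded time intervals. We write $v=e_2\tilde x_2+e_3\tilde x_3$ for the trajectory as well, and use

$$\dot p_j(w_i)=c_i\sum_k\chi_{ik}e_kG_{jk}.\tag{12}$$

**Step 0: null events.** Almost surely, no $\xi_i$ lies on a line $p_j=0$, and the $d(\xi_i)$ are distinct. Also $\Pi\xi_i\ne0$. Indeed, $\tilde x_2$ and $\tilde x_3$ both lie in $\{p_2,p_3>0\}$, so only the ray through $y_2\tilde x_2+y_3\tilde x_3$ is sent to zero.

Let $t_*$ be the first zero of $e_2$ in the release system of $M_m$. Almost surely, no $\tau_i$ equals $t_*$. To see this, fix a waiting neuron $i$ and condition on the signs, the other neurons, and $p_1(\xi_i)$. Let $\bar u$ and $\bar t$ be the drift and the first zero of $e_2$ obtained by setting $d(\xi_i)=\infty$. If $\tau_i=t_*$, the two systems agree until $t_*$, so $d(\xi_i)=\bar u(\bar t)$. This has conditional probability zero.

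Choose $0<T<t_*<T'$ so that no $\tau_i$ lies in $[T,T']$, and so that the paths $w_{\tau_i}$ with $\tau_i<t_*$ lie in $Q$ throughout $[T,T']$.

**Step 1: a priori bounds on $[0,T]$.** Stop the trajectory if $|e_1|$ reaches $\sqrt\varepsilon$, or if $(e_2,e_3)$ deviates from the residuals of the release system by a small fixed amount. Until then, (7) and (8) give $e_2,e_3\ge\gamma$ and $p_1(v)\le-\gamma$. By (12):

1. Outside $Z$, we have $\sigma_i\dot p_2\ge\gamma$ and $\sigma_i\dot p_3\ge\gamma$.
2. A positive neuron with $p_2,p_3>0$ has $\dot p_1\le-\gamma$.
3. In $Z$, we have $|\dot w_i|\le C\chi_{i1}|e_1|$.

The third fact is immediate in the interior of $Z$. On its boundary, $\dot p_2=0$ or $\dot p_3=0$, which forces $\chi_{i2}e_2+\chi_{i3}e_3\le C\chi_{i1}|e_1|$.

Thus each negative neuron enters $Z$ within time $O(\varepsilon)$ and stays there. A positive neuron that leaves $Z$, or starts outside it, with norm $R$ enters $Q$ within time $CR$ and stays there. We call this passage its *transit*. During it the norm is at most $CR$.

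It follows that $[p_1(w_i(t))]_+\le C\big(\varepsilon+\int_0^t|e_1|\big)$ for every $i$. Since $y_1=0$, the same bound holds for $|e_1(t)|$. Grönwall's inequality gives $|e_1|\le C\varepsilon$. So the first stopping condition is never met, every transit lasts $O(\varepsilon)$, and neurons in $Z$ move by $O(\varepsilon^2)$ during a transit.

**Step 2: release times.** Let $t_0=C\varepsilon$ be a time by which the initial transits are over and all negative neurons are in $Z$. Before entering $Z$, a negative neuron crosses the lines $p_2=0$ and $p_3=0$ transversally. Between crossings, its velocity is within $O(\varepsilon)$ of $-\sum_{j=2,3}\chi_{ij}y_j\tilde x_j$. Hence $w_i(t_0)=\varepsilon\Pi\xi_i+O(\varepsilon^2)$. Positive neurons that start in $Z\setminus W$ are inactive on all samples and never move.

Put $u_\varepsilon(t)=\varepsilon^{-1}\int_0^te_1$. We claim that from $t_0$ on, $e_1\ge\gamma\varepsilon$ outside transits, and

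$$w_i=\begin{cases}\varepsilon\big(\Pi\xi_i-\min\{u_\varepsilon,h(\xi_i)/G_{11}\}\,\tilde x_1\big)+O(\varepsilon^2)&\text{for negative neurons},\\ \varepsilon\big(\xi_i+u_\varepsilon\tilde x_1\big)+O(\varepsilon^2)&\text{for neurons still waiting}.\end{cases}\tag{13}$$

Outside transits, (13) gives $e_1=\varepsilon D_m(u_\varepsilon)+O(\varepsilon^2)$, where the second term of (4) is summed over the neurons still waiting. Since $D_m(0)>0$, the claim holds at $t_0$.

Suppose that $e_1>0$ and no neuron is in transit. There are three cases for a neuron in $Z$.

- If $p_1>0$, then $p_3<0$ and $\sigma_i\dot p_2>0$. The neuron spends zero time on $p_2=0$, so its velocity is $c_ie_1\tilde x_1$.
- If $p_1<0$, its velocity is zero by fact 3.
- If $p_1=0$, the neuron is negative. By (13) and $\Pi\xi_i\ne0$ it has $p_2<0$, and hence $p_3<0$. Then $\dot p_1=0$ forces zero velocity.

So (13) persists, and $|\dot e_1|\le Ce_1$, which preserves $e_1\ge\gamma\varepsilon$.

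This continues until a waiting neuron reaches $p_2=0$, at $u_\varepsilon=d(\xi_i)+O(\varepsilon)$. It leaves $Z$ at once, because $\dot p_2>0$. During its transit the other neurons in $Z$ move by $O(\varepsilon^2)$, which is too little to release a second one. Afterwards its negative contribution to $e_1$ is gone, so $e_1\ge\gamma\varepsilon$ again. The claim follows by induction over the finitely many releases.

Between releases, $u_\varepsilon$ solves the equation of $u_m$ up to an error $O(\varepsilon)$. By Lemma 1(a), the releases therefore occur at times $\tau_i+O(\varepsilon)$. After its transit, a released neuron has size $O(\varepsilon)$ and obeys $\dot w_i=c(w_i)v+O(\varepsilon^2)$. All other neurons contribute $O(\varepsilon)$ to the residuals. By Grönwall's inequality, the trajectory is within $O(\varepsilon)$ of the release system. So it is not stopped before $T$.

**Step 3: crossing $t_*$.** At time $T$, every unreleased neuron has $p_2<0$, and so does not feel $e_2$. The argument of Step 2 therefore continues on $[T,T']$, whatever the sign of $e_2$. No release occurs, and the released neurons stay in $Q$ because they remain within $O(\varepsilon)$ of the release system.

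At time $T'$ we thus have $e_1>0>e_2$ and $e_3>0$. The unreleased neurons have norm $O(\varepsilon)$, $p_2<0$ and $p_3\le0$. The positive ones among them have $p_3<0$.

**Step 4: all later times.** Let $S$ be the set of unreleased neurons. Consider the maximal interval starting at $T'$ on which released neurons have $p_1<0$ and neurons in $S$ have norm below $\sqrt\varepsilon$.

In (2) we have $K_{12},K_{23}\ge0$. Also $K_{13}\le0$, since a neuron with $p_1,p_3>0$ contributes $c_i^2G_{13}+O(\varepsilon)<0$ and all other contributions are nonpositive. So $(e_1,-e_2,e_3)$ solves a cooperative system and stays positive. From (12) we deduce the following.

- A released neuron has $\dot p_1\le0$, and $\dot p_2\ge0$ whenever $p_2<0$. So it keeps $p_2\ge0$, and hence $p_3>0$. Its equation is $\dot w_i=c_iv+c_i(1-\chi_{i2})|e_2|\tilde x_2$, which is a reflected equation as in (5).
- A negative neuron has $\dot p_2\le0$ while $p_2<0$, so it keeps $p_2<0$. If it had $p_3>0$, then $p_1<0$ and $\dot p_3<0$. So it keeps $p_3\le0$.
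- A positive neuron in $S$ has $\dot p_3\le0$ while $p_3<0$, so it keeps $p_3<0$.

Let $f_S$ be the contribution of $S$ to $f$. Then $f_S(x_1)=-e_1$, $f_S(x_2)\ge0$ and $f_S(x_3)=0$. Therefore

$$\frac{d}{dt}\,\frac1{2m}\sum_{i\in S}|w_i|^2=\sum_je_jf_S(x_j)\le0.$$

The neurons in $S$ stay of size $O(\varepsilon)$, and the maximal interval is $[T',\infty)$.

Since $e_1>0$, some negative neuron has $p_1>0$. It lies in $W$, so its speed is at least $\gamma e_1$. Since $f(x_2)>y_2$, some released neuron has $p_2>0$, and its speed is at least $\gamma|v|$. Hence $\dot L\le-\gamma L$, and the weights converge exponentially to a zero of $L$, uniformly in $\varepsilon$.

On each bounded interval, the Lipschitz property of reflection and Grönwall's inequality keep the released neurons within $O(\varepsilon)$ of the release system. With the uniform exponential convergence, this shows that their limits tend to $w^\infty_{\tau_i}$. ∎

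## C Release Profiles

### C.1 Proof of Lemma 1

(a) The function $D_m$ is piecewise affine, with slopes in $[-G_{11},0]$ and only upward jumps. So $D_m(u_m(t))\ge D_m(0)e^{-G_{11}t}$.

(b) At $u=0$, the positive and negative neurons with $\xi\in Z$ cancel in (4). Hence $D(0)=\frac12\int_{Z^c}h\,d\mu$. This is positive, because $\Pi$ maps $\{p_2>0>p_3\}$ into $\{p_2=0>p_3\}$, where $p_1>0$. Likewise $M(0)=\frac12\mu(Z^c)>0$.

In the linear coordinates $(p_1,d)$, the density bound shows that $D$ is locally Lipschitz and that $d$ has a bounded marginal density on $W$. So $u$ never reaches a zero of $D$, and $\dot u>0$ at all times. The function

$$M(t)=M(0)+\tfrac12\mu\big(W\cap\{d\le u(t)\}\big)\tag{14}$$

is then locally Lipschitz.

The function $D_m$ is built from three empirical averages that are monotone in $u$ and have continuous limits. By the law of large numbers, $D_m\to D$ locally uniformly, almost surely. Hence the inverse functions $\int_0^uD_m^{-1}$ converge on compact subsets of the range of $u$, and $u_m\to u$. The Glivenko–Cantelli theorem gives $M_m(t)\to M(t)$.

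(c) The marginal density of $d$ on $W$ is now bounded below for small $d>0$. Differentiate (14). ∎

### C.2 Proof of Theorem 6

We first realize piecewise linear functions by profiles, and then realize profiles by distributions.

**Solving the release system.** Let $\lambda=0$. Let $\Phi_s$ be the gradient flow of linear regression on the last two samples:

$$\partial_s\Phi_s=\sum_{j=2,3}\big(y_j-\Phi_s(x_j)\big)\tilde x_j,\qquad\Phi_0=0,\qquad\Phi_\infty=\ell.$$

Let $s_*$ be the first time at which $\Phi_s(x_2)=y_2$. By (7) with $M\equiv1$, this time is finite and both residuals are positive before it.

Take a profile that is constant from some time before $t_*$. Until a capture occurs, all released paths have velocity $v=\dot F/M$. After $t_*$ this gives $p_2(w_\tau(t))=p_2(w_\tau(t_*))-e_2(t)/M(t_*)>0$, so no capture occurs. With $s(t)=\int_0^tM$, we obtain

$$F(t)=\Phi_{s(t)},\qquad w_\tau^\infty=\int_\tau^\infty\frac{\dot F(t)}{M(t)}\,dt.\tag{15}$$

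**From functions to profiles.** Put $x_-=-1/x_3$. We may assume that $g$ is piecewise linear, with knots $x_-\le\kappa_0<\dots<\kappa_N<x_2$. Indeed, any $g\in\mathcal C$ is uniformly approximated by the maximum of $0$, $\ell$, and finitely many supporting lines, each lowered slightly. Let $g_k$ be the affine piece to the right of $\kappa_k$, so that $g_N=\ell$. Set $g_{-1}=0$.

For $x\in[x_-,x_2]$ we have $1+x_2x>0$ and $1+x_3x\ge0$. So $\Phi_s(x)$ is strictly increasing in $s\in[0,s_*]$. In particular $\Phi_{s_*}(x_-)>0=g(x_-)$, while $\Phi_{s_*}(x_2)=g(x_2)$. By convexity, $\Phi_{s_*}>g$ on $[x_-,x_2)$.

Hence there is a unique $s_k\in[0,s_*)$ with $\Phi_{s_k}(\kappa_k)=g(\kappa_k)$. We have $s_0=0$, and $s_k>0$ for $k\ge1$. Write

$$g_k-\Phi_{s_k}=B_k\,(x-\kappa_k),\qquad g_{k-1}-\Phi_{s_k}=A_k\,(x-\kappa_k).$$

Convexity gives $B_k>A_k$, and $A_0=0$. For $k\ge1$ we have $g_{k-1}(x_-)\le0<\Phi_{s_k}(x_-)$, so $A_k>0$. Since $B_k>0$, we have $g(\kappa_{k+1})>\Phi_{s_k}(\kappa_{k+1})$, so $s_{k+1}>s_k$.

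Define $q_N=\frac12$ and $q_{k-1}=q_kA_k/B_k$. Then $0=q_{-1}<q_0<\dots<q_N$. Let $M$ be the step profile that jumps to $q_k$ at time $t_k$, where $t_0=0$ and $t_{k+1}-t_k=(s_{k+1}-s_k)/q_k$. Then $s(t_k)=s_k$, so $t_N<t_*$.

Put $V_k=(g_k-\Phi_{s_k})/q_k$. For $k\ge1$, the choice of $q_{k-1}$ also gives $V_k=(g_{k-1}-\Phi_{s_k})/q_{k-1}$. Consequently

$$V_N=\frac{\Phi_\infty-\Phi_{s_N}}{q_N},\qquad V_{k-1}-V_k=\frac{\Phi_{s_k}-\Phi_{s_{k-1}}}{q_{k-1}}.$$

By (15), $V_k=w_{t_k}^\infty$. Moreover $(q_k-q_{k-1})V_k=g_k-g_{k-1}$ for every $k\ge0$. Therefore

$$f_M=\sum_{k=0}^N[g_k-g_{k-1}]_+=g.$$

Replace the jumps at $t_1,\dots,t_N$ by steep linear ramps. By Proposition 2(c), this changes $f_M$ arbitrarily little. It remains to realize a Lipschitz profile $M$ that is eventually equal to $\frac12$.

**From profiles to distributions.** Build $\mu$ from two parts.

- The first has mass $2M(0)$ and is uniform on a disc inside $\{p_2>0>p_3\}$.
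- The second has mass $1-2M(0)$ and lies in $W$. Its coordinates are $(p_1,d)=(P,u(\tau))$, where $(P,\tau)$ has density $2M'(\tau)$ on $[1,2]\times(0,\infty)$ and $u$ is chosen below.

On the second part $h=P$. So $H(z)=\frac12\int[h-G_{11}z]_+\,d\mu$ does not depend on the choice of $u$. Define $u$ by

$$\dot u=H(u)-\big(\tfrac32+G_{11}u\big)\big(\tfrac12-M(t)\big),\qquad u(0)=0.\tag{16}$$

At $t=0$ the contributions of the second part cancel, and the first part gives $\dot u(0)>0$. Since $|H'|\le G_{11}/2$ and $M'\ge0$, we have $\ddot u\ge-G_{11}\dot u$ while $\dot u>0$. Thus $\dot u\ge\dot u(0)e^{-G_{11}t}$.

So $u$ is bi-Lipschitz on bounded intervals, and $\mu$ has a bounded, compactly supported density. It is admissible. Finally, $\mu(W\cap\{d>u(t)\})=1-2M(t)$, so the right side of (16) equals $D(u(t))$. Hence $u$ is the drift of $\mu$, and by (14) its profile is $M$. ∎
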